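# Inner-Product Competitive Learning in Stationary Environments: Perpetual Recoding at Every Network Size, and Universal Dynamics with Two Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Grossberg's model of feature detector development, the cell with the largest inner-product signal moves its weights towards the input. Unstable codes in this model have been attributed to changing input statistics and to a shortage of cells. We show that neither is needed. The model is taken in its usual trial-by-trial form, with normalized initial weights and independent inputs from a fixed distribution. Our first theorem exhibits four patterns that almost surely keep the code changing forever, for every number of cells $N\ge2$, every initial state, and every prescribed sequence of learning rates with divergent sum. The weights keep moving with an amplitude that is bounded below independently of all these choices. Our second theorem concerns two cells with learning rates $1/k$. For every smooth diffeomorphism of a closed connected manifold there is a nearly uniform input distribution on a sphere such that, from every initial state, the weights almost surely become asymptotic to an exact orbit of the suspension flow of that diffeomorphism.

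## 1. Introduction

Building on the cortical model of von der Malsburg (1973), Grossberg (1976a) formulated the mechanism now called competitive learning. He proved that a code persists if the initial weights sort the patterns into well separated classes. He also described how a practice schedule that drifts through many patterns can recode nearly all the cells. He associated this instability with two circumstances: the patterns are numerous compared with the cells, and the statistics of practice keep changing. The difficulty led to adaptive resonance theory (Grossberg, 1976b, 1987).

Later work left this diagnosis in place. Carpenter and Grossberg (1987) obtained perpetual recoding from four patterns, presented in a specially chosen periodic order. Rumelhart and Zipser (1985) studied equilibria under fixed pattern probabilities. They summarized Grossberg's theorem as saying that sparse patterns, or sufficiently many cells, give a stable classification.

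Convergence theorems for fixed input statistics are known when the winner is chosen by Euclidean distance. The rule is then online $k$-means, which descends an objective function (MacQueen, 1967; Bottou and Bengio, 1995; Dasgupta, Mahajan and So, 2022). These theorems do not cover the original inner-product rule. Hebbian rules with normalized weight sums need not have an objective function (Wiskott and Sejnowski, 1998), but that fact does not decide whether they converge.

Does the original model find a stable code if the environment is stationary, learning is slow, and cells are plentiful? Theorem 1 shows that it need not. One environment of four patterns defeats networks of all sizes at once, so Grossberg's separation hypothesis cannot be replaced by any condition on the numbers of patterns and cells.

Theorem 2 shows how complicated the recoding can be. Two cells can be made to follow any smooth invertible dynamical system on a closed connected manifold. Universality results of this kind go back to Smale (1976) for competing species. Tao (2017) embedded suspensions of diffeomorphisms in potential wells, and Andrade, Frongillo and Piliouras (2021) approximated arbitrary flows by learning in matrix games. Here only the input distribution is at our disposal. Moreover, the conclusion concerns the random learning process itself, and it holds from every initial state. The passage from a mean differential equation to the random process uses standard ideas of stochastic approximation and shadowing (Benaïm, 1999) and a theorem of Pemantle (1990).

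The next sections explain the mechanisms and state the results. The proofs are in the Appendix.

## 2. The Tuning Model

Call a vector in $\mathbb R^n$ *normalized* if its entries are nonnegative and sum to 1. A *pattern* is a normalized vector $\Theta$. Each of $N$ cells has a normalized *classifying vector* $z^{(j)}$ and receives the signal $S_j=\Theta\cdot z^{(j)}$.

On trial $k$ a pattern $\Theta(k)$ is presented, and one cell $j$ with maximal signal wins. Only the winner learns:

$$z^{(j)}(k+1)=z^{(j)}(k)+\gamma_k\,[\Theta(k)-z^{(j)}(k)],\qquad 0<\gamma_k\le1. \tag{1}$$

This is Equation (6) of Grossberg (1976a), integrated over a trial during which the winner is held in short term memory. A trial of duration $\tau$ gives $\gamma=1-e^{-\tau}$. The signals in our examples are bounded away from zero, and we take the quenching threshold to lie below them.

Ties are awarded to a single cell by an arbitrary rule, which may depend on the past. The *code* on trial $k$ is the resulting map from patterns to winning cells. An *environment* is a probability distribution of patterns. The $\Theta(k)$ are drawn from it independently, and the rates $\gamma_k$ are deterministic.

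It is convenient to measure all vectors from the uniform pattern $\Theta_*=(1/n,\dots,1/n)$. Fix a unit of length $\kappa>0$ and write

$$\Theta=\Theta_*+\kappa x,\qquad z^{(j)}=\Theta_*+\kappa z_j. \tag{2}$$

The vectors $x$ and $z_j$ have zero sum. By choosing an orthonormal basis we regard them as points of $\mathbb R^d$, where $d=n-1$. Since $S_j=1/n+\kappa^2x\cdot z_j$, the winner maximizes $x\cdot z_j$, and (1) keeps its form. Let $m=\mathbb E\,x$ be the mean pattern.

An *equilibrium* is a configuration $(z_1,\dots,z_N)$ that is at rest on the average:

$$\mathbb E\,[a_j(x)(x-z_j)]=0,\qquad j=1,\dots,N. \tag{3}$$

Here the shares $a_j(x)\ge0$ sum to 1 and are positive only at cells with maximal signal. Thus (3) allows ties to be divided in any proportions, including the equal division used by Grossberg.

## 3. Can More Cells Stabilize the Code?

Take $n=3$, so that patterns lie in a plane. The classes are sectors with vertex at the origin, whereas the classifying vectors balance about $m$. When these two centres differ, learning can exert a net torque.

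To measure the torque, write $u\times v=u_1v_2-u_2v_1$ and put

$$\mathcal A_K=\sum_{k\le K}\sum_{j=1}^N\,(z_j(k)-m)\times(z_j(k+1)-z_j(k)). \tag{4}$$

This is twice the total signed area that the classifying vectors sweep out about $m$. Its mean increment vanishes at an equilibrium. We seek an environment in which the mean increment is positive unless all the vectors coincide. Such an environment is

$$\begin{gathered}x_1=(-2,-30),\quad x_2=(62,-26),\quad x_3=(70,40),\quad x_4=(0,1),\\ (p_1,p_2,p_3,p_4)=\tfrac1{20}(1,1,2,16),\end{gathered} \tag{5}$$

where $p_i$ is the probability of $x_i$ and $\kappa=1/300$. Its mean is $m=(10,2)$. Let $\Delta_k=\max_{j,l}|z_j(k)-z_l(k)|$.

**Theorem 1 (Four Patterns).** *For the environment (5) there are constants $b,r_0>0$ with the following properties. Let $N\ge2$ be arbitrary.*

*(a) The only equilibrium is $z_1=\dots=z_N=m$.*

*Now take any normalized initial vectors and any rates with $\sum\gamma_k=\infty$. With probability one:*

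*(b) the code changes infinitely often;*

*(c) for some $j$, the set of limit points of $z_j(k)$ has diameter at least $r_0$;*

*(d) $\displaystyle \mathcal A_K\ge b\sum_{k\le K}\gamma_k\Delta_k-o\Big(\sum_{k\le K}\gamma_k\Big)$ as $K\to\infty$.*

*The same conclusions hold after any sufficiently small change of the four points in the plane and of their probabilities.*

*Remarks.* Part (c) shows that the instability is more than a flicker between nearly tied cells. The weights keep making excursions of a fixed size, however slowly they learn and however many cells are available. If the initial vectors are not normalized, one cell can capture all four patterns for good. The proof of (b) shows that, almost surely, no other code is permanent.

Three patterns in general position always admit a two-cell equilibrium without ties. If the origin is outside their convex hull, choose a small $v$ with all $x_i\cdot v>0$, and take $z_1=m$, $z_2=m-v$. If the origin is inside, each pattern has a negative inner product with another. Label them so that $x_1\cdot x_2$ is the largest of the three mutual products. Then $x_1\cdot x_3$ and $x_2\cdot x_3$ are negative, and each pattern strictly prefers its own class mean in the partition $\{x_1,x_2\},\{x_3\}$.

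The uneven probabilities in (5) are not essential to the drift. For $0<\beta\le1/10$, let an angle $\phi$ have density $(1-\beta\sin\phi)/2\pi$, and present the pattern

$$x=\frac{1-2\beta\cos\phi+\frac34\beta^2\sin2\phi}{1-\beta\sin\phi}\,(\cos\phi,\sin\phi). \tag{6}$$

For small $\beta$ this is a nearly uniform ring. Conclusions (a), (c) and (d) hold for it as well. In fact the mean increment of (4) on trial $k$ is exactly $\gamma_k\beta^2/4\pi$ times the perimeter of the convex hull of the classifying vectors. Grossberg (1976a, Fig. 8) produced a rotation by moving the practice schedule around a ring. Here a fixed ring supplies the torque.

## 4. Two Competing Cells

Let $N=2$, and put $w=(z_1-z_2)/2$ and $c=(z_1+z_2)/2$. The code is the division of the patterns by the hyperplane $x\cdot w=0$. With $\varsigma=\operatorname{sign}(x\cdot w)$, the winning vector is $c+\varsigma w$. A trial therefore changes $(w,c)$ by

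$$\tfrac12\gamma_k\,(\varsigma x-w-\varsigma c,\;\; x-c-\varsigma w). \tag{7}$$

Suppose that hyperplanes have probability zero, and define

$$h(w)=\mathbb E\,|x\cdot w|,\qquad s(w)=\mathbb E\operatorname{sign}(x\cdot w).$$

For $w\ne0$, averaging (7) gives the mean learning law

$$\dot w=\nabla h(w)-w-s(w)\,c,\qquad \dot c=m-c-s(w)\,w. \tag{8}$$

The function $s$ is the difference between the winning frequencies of the two cells. If it vanishes identically, (8) is a gradient system.

A small imbalance $s$ can drive two coordinates of $w$ around a circle, and this rotation can serve as a clock. Two further blocks of coordinates can serve as registers. While one register holds a point $v$ of a manifold, the other is emptied and then refilled with $\varphi(v)$, where $\varphi$ is a prescribed map. The new point is then copied back. Each turn of the clock thus applies $\varphi$ once. The next section states what this construction achieves.

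## 5. Universal Recoding

Let $\varphi$ be a $C^\infty$ diffeomorphism of a compact connected manifold $Q$ without boundary. Its *suspension* $Q_\varphi$ is $Q\times\mathbb R$ with $(v,t+2\pi)$ and $(\varphi(v),t)$ identified. The suspension flow $\psi_\tau(v,t)=(v,t+\tau)$ has $\varphi$ as its return map to $Q\times\{0\}$.

**Theorem 2 (Two Cells).** *For every such $\varphi$ there are an integer $n$ depending only on $Q$, an environment, a number $\nu>0$, and a smooth embedding $F$ of $Q_\varphi$ in the set of pairs of classifying vectors, with the following properties.*

*(a) The patterns lie on a sphere centred at $\Theta_*$. They have a smooth positive density, which can be taken arbitrarily close to uniform in any prescribed $C^r$ norm. Distinct points of $F(Q_\varphi)$ divide the patterns differently.*

*(b) Let two cells learn by (1) with $\gamma_k=1/k$, starting on any trial $k_0\ge1$ from any normalized vectors. Put $t_k=\frac12\log(k/k_0)$. With probability one there is a random point $q\in Q_\varphi$ such that, after the names of the cells are exchanged if necessary,*

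$$\big|(z_1(k),z_2(k))-F(\psi_{\nu t_k}q)\big|\longrightarrow0. \tag{9}$$

*(c) For each $\delta>0$ and all sufficiently large $k_0$, if learning starts at any point $F(q_0)$, then with probability at least $1-\delta$ no exchange is needed and $q$ is within $\delta$ of $q_0$.*

*Remarks.* In (9) the weights approach a single exact orbit, even when that orbit is sensitive to initial conditions. By (c), the orbit can be made to start as close as desired to any given point.

For example, let $\varphi$ be the minimal diffeomorphism with positive topological entropy constructed by Herman (1981). Then almost every run has as its limit set an entire manifold on which the mean learning flow has positive entropy.

All patterns in Theorem 2 have the same sum and the same Euclidean length, so normalizing the inputs in both senses does not restore convergence. Since the rates are $1/k$, successive turns of the clock take geometrically increasing numbers of trials.

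## 6. What Does a Stable Code Require?

Stationary statistics, slow learning and an unlimited supply of cells do not, even together, guarantee a stable code under (1). Nor can one bring the network of Theorem 1 to a nontrivial equilibrium by giving each cell its own positive learning rate, since such rates do not alter (3).

A guarantee must therefore restrict the geometry of the patterns, as Grossberg's theorem does, or change the mechanism. Subtracting $|z^{(j)}|^2/2$ from each signal is one such change, because it turns (1) into online $k$-means. Top-down feedback is another. Our theorems make no claim about these modified rules, or about the partial contrast rule of Grossberg (1976a). Theorem 2 is proved only for two cells and a continuum of patterns.

## Appendix

### Proof of Theorem 1

**Lemma 1.** *There is $b>0$ with the following property. Let $z_1,\dots,z_N$ be any points of the plane, with diameter $\Delta$. For each $i$, let $y_i$ maximize $x_i\cdot z$ over their convex hull. Then*

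$$\sum_i p_i\,y_i\times(x_i-m)\ge b\Delta,\qquad \sum_i p_i\,y_i\cdot(x_i-m)\ge b\Delta. \tag{A1}$$

*Both sums are unchanged if a fixed vector is subtracted from every $y_i$.*

*Proof.* The vectors $D_i=20p_i(x_i-m)$ are

$$(-12,-32),\quad(52,-28),\quad(120,76),\quad(-160,-16).$$

They sum to zero, which proves the last assertion. Their partial sums $A_i=D_1+\dots+D_i$ are $A_1=4u_1$, $A_2=20u_2$ and $A_3=16u_3$, with $u_i$ as in the following table.

| $i$ | $u_i$ | $u_i\cdot x_i$ | $u_i\cdot x_{i+1}$ | $u_i\times x_i$ | $u_i\times x_{i+1}$ | $x_i\times x_{i+1}$ |
|---|---|---|---|---|---|---|
| 1 | $(-3,-8)$ | 246 | 22 | 74 | 574 | 1912 |
| 2 | $(2,-3)$ | 202 | 20 | 134 | 290 | 4300 |
| 3 | $(10,1)$ | 740 | 1 | 330 | 10 | 70 |

Also $x_4\times x_1=2>0$. Hence the patterns surround the origin, and for some $b_0>0$,

$$\max_i x_i\cdot v\ge b_0|v|\quad\text{for all }v. \tag{A2}$$

For $i=1,2,3$ put $\delta_i=y_{i+1}-y_i$. Maximality gives $x_{i+1}\cdot\delta_i\ge0\ge x_i\cdot\delta_i$. Let $J$ be the counterclockwise quarter turn. Then $\delta_i=\alpha_iJx_i+\beta_iJx_{i+1}$, where

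$$\alpha_i=\frac{x_{i+1}\cdot\delta_i}{x_i\times x_{i+1}}\ge0,\qquad \beta_i=\frac{-x_i\cdot\delta_i}{x_i\times x_{i+1}}\ge0.$$

Summation by parts yields

$$\sum_{i=1}^4y_i\times D_i=-\sum_{i=1}^3\delta_i\times A_i=\sum_{i=1}^3(\alpha_i\,A_i\cdot x_i+\beta_i\,A_i\cdot x_{i+1}),$$

$$\sum_{i=1}^4y_i\cdot D_i=-\sum_{i=1}^3\delta_i\cdot A_i=\sum_{i=1}^3(\alpha_i\,A_i\times x_i+\beta_i\,A_i\times x_{i+1}).$$

By the table, each sum is at least a positive constant times $\sum|\delta_i|$. Finally, (A2) gives, for every $j$,

$$b_0|z_j-y_1|\le\max_i x_i\cdot(z_j-y_1)\le\max_i x_i\cdot(y_i-y_1)\le\max_i|x_i|\sum_l|\delta_l|.$$

Thus $\Delta$ is at most a constant times $\sum|\delta_i|$, and (A1) follows. ∎

Decrease $b$ if necessary so that $b\le|x_i-m|$ for all $i$.

*Part (a).* At an equilibrium put $y_i=\sum_ja_j(x_i)z_j$. Take the cross product of $z_j-m$ with (3) and sum over $j$. This gives $\sum_ip_i(y_i-m)\times(x_i-m)=0$. By (A1) all the $z_j$ coincide, and summing (3) shows that they equal $m$.

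For the remaining parts, let $y(k)$ be the winning vector on trial $k$. Put

$$\Gamma_K=\sum_{k\le K}\gamma_k,\qquad \langle g\rangle_K=\Gamma_K^{-1}\sum_{k\le K}\gamma_kg_k.$$

Since $\sum\gamma_k^2/\Gamma_k^2\le\sum\gamma_k/\Gamma_k^2<\infty$, martingale convergence and Kronecker's lemma give

$$\langle g\rangle_K-\big\langle\mathbb E[g\mid\text{past}]\big\rangle_K\to0\quad\text{almost surely} \tag{A3}$$

for every bounded sequence $g_k$ determined by the trials up to $k$.

*Part (d).* The $k$th term of (4) is $\gamma_k(y(k)-m)\times(x(k)-m)$. Apply (A1) and (A3).

*Part (b).* For a nonempty set $P$ of patterns, let $m_P$ be the conditional mean of $x$ given $x\in P$. Apply (A3) to the finitely many sequences $g_k=1_{\{x(k)\in P\}}(x(k)-z_j(k))$.

Suppose that the code is eventually constant, and that cell $j$ has the nonempty class $P$. Then $\sum\gamma_kg_k$ eventually telescopes, so it is bounded. Hence $\langle z_j\rangle_K\to m_P$. The inequalities that define the winners are linear in the $z_j$, so they pass to these limits. The class means therefore form an equilibrium, and by (a) they all equal $m$.

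No $D_i$ vanishes, and neither does $D_1+D_2$, $D_1+D_3$ or $D_1+D_4$. By taking complements, no nonempty proper set of patterns has mean $m$. Thus a single cell wins all four patterns on all late trials. By (A2), all the classifying vectors coincide on those trials. The losing vectors do not move, so the winner does not move either. Then $x(k)$ is eventually constant, an event of probability zero.

*Part (c).* We first show that almost surely

$$\max_j|z_j(k)-m|>b/2\quad\text{infinitely often.} \tag{A4}$$

Let $\bar z$ be the average of the $z_j$, and let $\rho_k^2=\sum_j|z_j(k)-\bar z(k)|^2$. Define

$$g_k=\frac{(y(k)-\bar z(k))\cdot(x(k)-y(k))}{\rho_k}\ \text{ if }\rho_k>0,\qquad g_k=\frac{|x(k)-y(k)|}{\sqrt N}\ \text{ if }\rho_k=0.$$

These quantities are bounded, and $\rho_{k+1}\ge\rho_k+\gamma_kg_k$. In the first case this follows from the convexity of $\rho$ as a function of the configuration. In the second it follows from $\rho_{k+1}=\gamma_k|x(k)-y(k)|\sqrt{1-1/N}$.

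Suppose that $\max_j|z_j(k)-m|\le b/2$. If $\rho_k>0$, the second inequality in (A1) gives

$$\mathbb E[g_k\mid\text{past}]\ge\frac{b\Delta_k-\Delta_kb/2}{\rho_k}\ge\frac b{2\sqrt N}.$$

If $\rho_k=0$, the same bound holds because $|x-m|\ge b$. If (A4) failed, (A3) would therefore force $\rho_k\to\infty$, which is impossible.

Now fix a run satisfying (A4), (d) and $\langle x\rangle_K\to m$. Let $r$ exceed the diameter of the limit set of every $z_j(k)$. Choose limit points $z_j^*$, and let $\Delta^*$ be their diameter. Eventually $|z_j(k)-z_j^*|\le r$ for all $j$.

In (4), write $z_j(k)-m=(z_j^*-m)+(z_j(k)-z_j^*)$. The first part telescopes. Hence $\limsup\mathcal A_K/\Gamma_K\le Lr$, where $L$ is the diameter of the set of normalized vectors in the coordinates (2). Since eventually $\Delta_k\ge\Delta^*-2r$, part (d) gives $\Delta^*\le(2+L/b)r$.

The sum $\sum\gamma_k(x(k)-y(k))$ is the change in $\sum_jz_j$, so it is bounded. Thus $\langle y\rangle_K\to m$, and $m$ lies within $r$ of the convex hull of the $z_j^*$. Eventually, then,

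$$|z_j(k)-m|\le\Delta^*+2r\le(4+L/b)r\quad\text{for all }j.$$

Comparison with (A4) proves (c) with $r_0=b/(8+2L/b)$.

The proof used only finitely many strict inequalities about (5). These persist under small changes of the environment. ∎

*The ring (6).* The proofs of (a), (c) and (d) need only (A1), with the sums replaced by expectations, and a positive lower bound for $|x-m|$.

Let $g(\phi)$ be the numerator in (6), and put $u=(\cos\phi,\sin\phi)$. Then $m=(-\beta,0)$, so $|x-m|$ is bounded below. Let $H(\phi)=\max_ju\cdot z_j$. For almost every $\phi$ the winning vector is $y=Hu+H'Ju$. By Cauchy's formula, $\oint H$ is the perimeter of the hull, which is at least $2\Delta$. Integration by parts gives

$$\mathbb E[y\times x]=\frac1{2\pi}\oint g'H,\qquad -\mathbb E[y\times m]=-\frac\beta{2\pi}\oint\Big(2\sin\phi-\frac\beta2+\frac{3\beta}2\cos2\phi\Big)H.$$

The sum of these is $(\beta^2/4\pi)\oint H$, as claimed. For the second inequality in (A1), translate the hull so that it contains the origin. Then

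$$\mathbb E[y\cdot(x-m)]\ge\frac1{2\pi}\oint gH-\beta\Delta\ge\Big(\frac{\min g}\pi-\beta\Big)\Delta,$$

and the coefficient is positive for $\beta\le1/10$. ∎

### Proof of Theorem 2

Steps 1–4 construct a family of environments with a small parameter $\nu$. Step 5 fixes $\nu$. Steps 6–8 analyse the random process. Pairs of classifying vectors are written in the coordinates $Y=(w,c)$, and $V(Y)$ denotes the right side of (8).

**Step 1. Prescribing $h$ and $s$.** Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, $d\ge3$. Define

$$\mathcal Cg(\theta)=\int|u\cdot\theta|\,g(u)\,d\omega(u),\qquad \mathcal Hg(\theta)=\int\operatorname{sign}(u\cdot\theta)\,g(u)\,d\omega(u).$$

We use the classical facts that $\mathcal C$ is a linear homeomorphism of the even $C^\infty$ functions, and that $\mathcal H$ is a linear homeomorphism of the odd $C^\infty$ functions. Each acts on the spherical harmonics of the relevant parity by nonzero multipliers that decay like a power of the degree (Groemer, 1996, Section 3.4; Rubin, 1999). With $\ell=\int|u_1|\,d\omega$, we have $\mathcal C1=\ell$ and $\mathcal Hu_i=\ell\theta_i$.

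Let $h$ be an even function close to $\sqrt3$, and $s$ an odd function close to $0$, both in $C^\infty$ of the sphere. Put

$$r_h=\ell^{-1}\!\int h\,d\omega,\qquad \rho=r_h^{-1}\mathcal C^{-1}h+\mathcal H^{-1}s.$$

Then $\rho$ is a probability density close to 1. Let $x=r_hu$, where $u$ has law $\rho\,d\omega$. The functions in (8) are then the given $h$ and $s$, extended homogeneously with degrees 1 and 0. Since $\mathcal H$ is symmetric,

$$m=\frac{r_h}\ell\int\theta\,s(\theta)\,d\omega. \tag{A5}$$

Fix $\kappa$, depending only on $d$, so that every $|x|\le2\sqrt3/\ell$ represents a strictly positive pattern. All states of the network then lie in a compact set that does not depend on $h$ or $s$.

**Step 2. The clock.** Choose smooth $2\pi$-periodic functions $\alpha,\beta$ with $\alpha^2+\beta^2=1$, such that $\alpha=0$ on an open interval about $0$ and $\beta=0$ on an open interval about $\pi$. Put

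$$U=(\cos t,\sin t,\alpha,\beta),\qquad W^0=(1,U).$$

Thus $|W^0|=\sqrt3$. Number the five coordinates from 0 to 4, and let $e_1$ be the unit vector of coordinate 1.

**Lemma 2.** *For small $\nu>0$ there are smooth $2\pi$-periodic functions $W,C,G$ with values in $\mathbb R^5$, a smooth $2\pi$-periodic scalar function $S$, and a constant multiple $m$ of $e_1$, such that*

$$\nu W'=G-W-SC,\qquad \nu C'=m-C-SW,\qquad W\cdot G'=0. \tag{A6}$$

*Coordinate 3 of $W,C,G$ vanishes on the interval about $0$, and coordinate 4 vanishes on the interval about $\pi$. As $\nu\to0$, we have $W,G\to W^0$ and $C,S,m\to0$ in $C^\infty$.*

*Proof.* Put $\sigma=2+\sin t$, $S=\sqrt\nu\,\sigma$ and $m=\sqrt\nu\,\mu e_1$, where the number $\mu$ will be chosen below. A tilde denotes coordinates 1–4. Define

$$\tilde C=\sqrt\nu\,(\mu e_1-\sigma U),\qquad \tilde W=U+\nu\frac{(\sigma U)'}\sigma,\qquad \tilde G=\tilde W+\nu\tilde W'+S\tilde C.$$

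These satisfy the first two equations of (A6) in coordinates 1–4, and they vanish where required. Since $|U|$ is constant,

$$\tilde W\cdot\tilde G'=\nu(A+\mu B),$$

where

$$A=\frac{(|\tilde W|^2)'}{2\nu}+\tilde W\cdot\tilde W''-\tilde W\cdot(\sigma^2U)',\qquad B=\sigma'W_1=\cos^2t+O(\nu).$$

Both $A$ and $B$ are polynomials in $\nu$ with smooth periodic coefficients. Neither depends on $\mu$.

It remains to find coordinate 0. On periodic functions the inverse of $1+\nu\,d/dt$ is

$$Rg(t)=\int_0^\infty e^{-\tau}g(t-\nu\tau)\,d\tau.$$

It fixes constants and has norm 1 on each $C^r$. For continuous periodic $g$ with $\|g-1\|_\infty\le1/2$, put

$$\mu[g]=-\frac{\oint A/g}{\oint B/g},\qquad G_0[g](t)=1-\nu\int_0^t\frac{A+\mu[g]B}{g}.$$

The denominator $\oint B/g$ is bounded below by a positive constant for small $\nu$. The choice of $\mu[g]$ makes $G_0[g]$ periodic. The map

$$g\longmapsto RG_0[g]+\nu R\big(\sigma R(\sigma g)\big) \tag{A7}$$

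equals 1 plus $\nu$ times a map that is bounded and Lipschitz in the supremum norm, uniformly in $\nu$. It therefore has a fixed point $W_0=1+O(\nu)$. Set

$$\mu=\mu[W_0],\qquad G_0=G_0[W_0],\qquad C_0=-\sqrt\nu\,R(\sigma W_0).$$

The first two equations of (A6) now hold in coordinate 0. The third holds because $W_0G_0'=-\nu(A+\mu B)$.

Since $R$ gains a derivative, $W_0$ is smooth. If $W_0$ is bounded in $C^{r-1}$ as $\nu\to0$, then $G_0-1=O(\nu)$ in $C^r$, and (A7) gives

$$\|W_0-1\|_{C^r}\le O(\nu)(1+\|W_0\|_{C^r}).$$

By induction, $W_0$ and $G_0$ tend to 1 in every $C^r$. The other limits follow from the formulas, because $\mu$ is bounded. ∎

**Step 3. The registers.** By Whitney's theorem there is a smooth embedding $\iota$ of $Q$ in the unit sphere of some $\mathbb R^D$. Put $d=3+2D$. For integers $l$ define

$$\begin{aligned}I_1(v,t)&=\iota(\varphi^lv)&&\text{if }2\pi l\le t<2\pi(l+1),\\ I_2(v,t)&=\iota(\varphi^lv)&&\text{if }2\pi l-\pi\le t<2\pi l+\pi.\end{aligned}$$

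Both are well defined on $Q_\varphi$. If $a$ is any of the curves $W^0,W,C,G$, put

$$\hat a(v,t)=(a_0,\,a_1,\,a_2,\,a_3I_1,\,a_4I_2)\in\mathbb R^d.$$

This map is smooth, because $a_3$ and $a_4$ vanish near the jumps of $I_1$ and $I_2$, respectively. Away from its jumps, $I_i$ is independent of $t$ and satisfies $|I_i|=1$ and $I_i\cdot dI_i=0$. Hence (A6) becomes

$$\nu\,\partial_t\hat W=\hat G-\hat W-S\hat C,\qquad \nu\,\partial_t\hat C=m-\hat C-S\hat W,\qquad \hat W\cdot d\hat G=0. \tag{A8}$$

The last identity holds in every tangent direction of $Q_\varphi$.

The map $\hat W^0$ is an embedding. Indeed, coordinates 1 and 2 smoothly determine $t$ modulo $2\pi$. At each $t$ at least one register is nonzero, and it smoothly determines $v$. Thus $\hat W^0/\sqrt3$ embeds $Q_\varphi$ as a submanifold $\Sigma_0$ of the open hemisphere $\theta_0>0$. For small $\nu$, the map $\vartheta=\hat W/|\hat W|$ is also an embedding in that hemisphere. Call its image $\Sigma$.

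Define $F=(\hat W,\hat C)$ and $\Lambda=F(Q_\varphi)$. For small $\nu$ its points represent normalized vectors, by the choice of $\kappa$. Distinct points of $\Lambda$ give distinct hyperplanes $x\cdot w=0$, because $\vartheta$ is injective and takes values in an open hemisphere.

**Step 4. The environment.** Fix a thin closed tubular neighbourhood $T$ of $\Sigma_0$ within the hemisphere. There is a smooth even function $f$ on the sphere such that:

* $f=\operatorname{dist}^2(\cdot,\Sigma_0)$ on $T$;
* outside $T\cup-T$, every critical point of $f$ is nondegenerate and is not a local minimum.

To obtain $f$, remove the interior of the tube from projective space. What remains is a compact connected manifold with nonempty boundary, since $\Sigma_0$ has codimension at least 2. Such a manifold has a Morse function that is constant, minimal and regular on the boundary and has no critical point of index 0 (Milnor, 1965, Theorem 8.1). Rescale this function so that it agrees with $\operatorname{dist}^2$ on the boundary and grows faster in a collar. Interpolation in the collar with a monotone cutoff creates no critical points. Finally, lift the result to the sphere.

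Fix $\eta>0$ so small that $h_0=\sqrt3-\eta f$ exceeds $3/2$ and that Step 1, applied to $(h_0,0)$, gives a density as close to uniform as required.

For small $\nu$ there is a smooth map $\pi:T\to Q_\varphi$ such that $\vartheta(\pi\theta)$ is the point of $\Sigma$ nearest to $\theta$. It converges smoothly as $\nu\to0$. Let $\chi$ be a fixed smooth cutoff, supported inside $T$ and equal to 1 near $\Sigma_0$. Put $K=\hat G-\sqrt3\,\vartheta$, and on $T$ define

$$h(\theta)=h_0(\theta)+\chi(\theta)\Big\{\eta\big[f(\theta)-\operatorname{dist}^2(\theta,\Sigma)\big]+K(\pi\theta)\cdot\theta\Big\},\qquad s_1(\theta)=\chi(\theta)S(\pi\theta).$$

Extend $h$ evenly and $s_1$ oddly to $-T$. Elsewhere put $h=h_0$ and $s_1=0$. Then $h\to h_0$ and $s_1\to0$ in $C^\infty$ as $\nu\to0$.

We must also arrange that the mean (A5) is the vector $m$ of Lemma 2. Fix a nonzero smooth even function $\zeta\ge0$ that vanishes on $T\cup-T$, and put $s=s_1+\zeta(\theta)\,a\cdot\theta$. The matrix $\int\zeta\,\theta\theta^{\mathsf T}d\omega$ is positive definite. Hence a unique $a\in\mathbb R^d$ gives the desired mean, and $a\to0$ as $\nu\to0$. Step 1 now supplies an environment with these $h,s,m$. This proves (a).

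Near the cone over $\Sigma$,

$$h(w)=\sqrt3\,|w|-\eta|w|\operatorname{dist}^2(w/|w|,\Sigma)+K(\pi(w/|w|))\cdot w.$$

Differentiate at $w=\hat W(q)$. The middle term contributes nothing. The term arising from the derivative of $K$ vanishes too, because by (A8)

$$\hat W\cdot dK=\hat W\cdot d\hat G-\sqrt3\,|\hat W|\,\vartheta\cdot d\vartheta=0.$$

Thus $\nabla h(\hat W)=\sqrt3\,\vartheta+K=\hat G$. Also $s(\hat W)=S$. Comparison of (8) with (A8) gives

$$V\circ F=\nu\,\partial_tF. \tag{A9}$$

So $\Lambda$ is invariant under (8), and it carries exactly the flow $\psi_{\nu t}$.

**Step 5. The choice of $\nu$.** As $\nu\to0$, $V$ converges smoothly on compact subsets of $\{w\ne0\}$ to $\nabla\Phi$. Here, with $\theta=w/|w|$,

$$\Phi(w,c)=\tfrac12h_0(\theta)^2-\tfrac12\big(|w|-h_0(\theta)\big)^2-\tfrac12|c|^2.$$

The critical set $Z$ of $\Phi$ consists of $\Lambda_0=\sqrt3\,\Sigma_0\times\{0\}$, its mirror image under $w\mapsto-w$, and finitely many points. On the two manifolds the Hessian is negative definite in the normal directions. At each isolated point the Hessian is invertible and has a positive eigenvalue.

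Choose $\delta_1>0$ so that the closed $\delta_1$-neighbourhoods of the components of $Z$ are disjoint, lie in $|w|>1$, and have the following two properties for all small $\nu$.

(i) In the ball about an isolated critical point with Hessian $H$, the symmetric part of $H\,DV$ is uniformly positive definite. The ball contains a zero $P$ of $V$ at which $DV$ has an eigenvalue with positive real part.

(ii) In the neighbourhood of $\Lambda_0$, the nearest-point projection $\Pi$ onto $\Lambda$ is smooth, and

$$(Y-\Pi Y)\cdot V(Y)\le-\lambda|Y-\Pi Y|^2, \tag{A10}$$

where $\lambda\in(0,1/4]$ does not depend on $\nu$.

Property (i) follows from $H^2>0$ and the implicit function theorem. For (ii), note that $V(\Pi Y)$ is tangent to $\Lambda$. We may therefore replace $V(Y)$ in (A10) by $V(Y)-V(\Pi Y)$. Along the segment from $\Pi Y$ to $Y$, $DV$ is close to the Hessian of $\Phi$ at a nearby point of $\Lambda_0$, and the segment is almost normal to $\Lambda_0$. This gives (A10).

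Let $\mathcal B$ be the compact set of points with $|w|\ge1/2$ that lie within distance 1 of the state set. Let $g_0>0$ be a lower bound for $|\nabla\Phi|$ at points of $\mathcal B$ whose distance from $Z$ is at least $\delta_1/2$. Choose $\delta_2<\delta_1/2$ so that $\Phi$ varies by less than $g_0\delta_1/12$ on the closed $\delta_2$-neighbourhood of each component of $Z$.

Fix a Riemannian metric on $Q_\varphi$ and a constant $L_0$ with $\|D\psi_t\|\le e^{L_0|t|}$. Now fix $\nu$ so small that the preceding statements hold and, in addition:

* $|V-\nabla\Phi|\le|\nabla\Phi|/4$ at points of $\mathcal B$ whose distance from $Z$ is at least $\delta_2$;
* $h(\theta)-|s(\theta)||c|\ge1$ for all unit vectors $\theta$ and all states $(w,c)$;
* $4\nu L_0\le\lambda$.

**Step 6. Removing the noise.** The environment has no atoms, so almost surely $w_k\ne0$ for all $k>k_0$. By (7),

$$Y_{k+1}=Y_k+\frac{V(Y_k)+\xi_k}{2k},$$

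where the $\xi_k$ are bounded martingale differences. If $w_{k_0}=0$, we use this equation from the next trial on.

Put $\theta_k=w_k/|w_k|$, and let $\xi_k^w$ be the $w$-component of $\xi_k$. Then

$$|w_{k+1}|\ge\theta_k\cdot w_{k+1}\ge|w_k|+\frac{1-|w_k|+\theta_k\cdot\xi_k^w}{2k}.$$

The series $\sum\theta_k\cdot\xi^w_k/k$ converges almost surely. The solution of the corresponding linear recursion therefore tends to 1. By comparison, $\liminf|w_k|\ge1$.

The martingale $\sum_{l\le k}l^{1/4}\xi_l/(2l)$ is bounded in $L^2$. Let $M$ be the supremum of its norm. Doob's inequality gives $\mathbb EM^2=O(k_0^{-1/2})$. By summation by parts, the tails $T_k=\sum_{l\ge k}\xi_l/(2l)$ satisfy $|T_k|\le2Mk^{-1/4}$.

Let $Y(t)$ be the piecewise linear path with $Y(t_k)=Y_k+T_k$. Its increment over $[t_k,t_{k+1}]$ is $V(Y_k)/(2k)$, and $t_{k+1}-t_k=1/(2k)+O(k^{-2})$. Almost surely, for large $t$ the path lies in $\mathcal B$, and

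$$\dot Y=V(Y)+E(t),\qquad |E(t)|\le\mathrm{const}\cdot(1+M)\,k_0^{-1/4}e^{-t/2}. \tag{A11}$$

Since $T_k\to0$, it is enough to prove (9) for this path.

**Step 7. The path is captured by $\Lambda$ or its mirror image.** Consider large $t$ at which $Y(t)$ is at distance at least $\delta_2$ from $Z$. Then $|\dot Y-\nabla\Phi|\le|\nabla\Phi|/2$, so

$$\frac d{dt}\Phi(Y)\ge\tfrac12|\nabla\Phi|^2\ge\tfrac13|\nabla\Phi|\,|\dot Y|.$$

Since $\Phi$ is bounded on $\mathcal B$, every excursion from the $\delta_2$-neighbourhood of $Z$ ends. Call an excursion *long* if it reaches distance $\delta_1$ from $Z$. A long excursion increases $\Phi$ by at least $g_0\delta_1/6$. Between two successive long excursions the path starts and ends within $\delta_2$ of the same component of $Z$, so $\Phi$ loses less than $g_0\delta_1/12$. Hence there are only finitely many long excursions. The path eventually stays in the $\delta_1$-neighbourhood of one component.

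Suppose that this component is an isolated point. By (i),

$$\frac d{dt}\big[(Y-P)\cdot H(Y-P)\big]\ge c_1|Y-P|^2-c_2|E|$$

for some positive constants $c_1,c_2$. The bracket is bounded and $E$ is integrable, so $\int|Y-P|^2dt<\infty$. The speed of the path is bounded, and therefore $Y_k\to P$.

We now use Theorem 1 of Pemantle (1990), in the following form. Consider a recursion as in Step 6, with bounded martingale differences $\xi_k$. Suppose that $V$ is smooth near a zero $P$ at which $DV$ has an eigenvalue with positive real part. Suppose also that $\mathbb E[(\xi_k\cdot u)^+\mid\text{past}]$ is bounded below by a positive constant for all unit vectors $u$, whenever $Y_k$ is near $P$. Then $Y_k\to P$ has probability zero.

To check the last hypothesis, write $u=(u',u'')$. By (7), on the hemisphere of patterns with sign $\varsigma$, the variable $\xi_k\cdot u$ equals $(u''+\varsigma u')\cdot x$ plus a constant. At least one of the vectors $u''\pm u'$ is nonzero, and the density is positive. So $\xi_k\cdot u$ is nonconstant. It has mean zero, so its positive part has positive expectation. This expectation is continuous in $(Y_k,u)$, and compactness gives a uniform bound.

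Almost surely, then, the path eventually stays near $\Lambda_0$ or its mirror image. Exchanging the cells replaces $w$ by $-w$ and preserves (8). We may therefore assume the first alternative.

**Step 8. The path follows one orbit.** By (A10) and (A11), the distance $e(t)=|Y-\Pi Y|$ satisfies $\dot e\le-\lambda e+|E|$ almost everywhere. Hence $e(t)=O(e^{-\lambda t})$.

Put $q(t)=F^{-1}(\Pi Y(t))$. We have $D\Pi(Y)V(Y)=V(\Pi Y)+O(e)$. By (A9), $\dot q(t)$ differs from $\nu$ times the generator of $\psi$ by $O(e^{-\lambda t})$.

It follows that the path $\psi_{-\nu t}q(t)$ has speed $O(e^{(\nu L_0-\lambda)t})$. It converges to a point $q\in Q_\varphi$, with an error of the same order. Applying $\psi_{\nu t}$ gives

$$\operatorname{dist}\big(q(t),\psi_{\nu t}q\big)=O\big(e^{(2\nu L_0-\lambda)t}\big)=O\big(e^{-\lambda t/2}\big).$$

This proves (9), and hence (b).

For (c), let $Y_{k_0}=F(q_0)$. With probability $1-O(k_0^{-1/2})$ we have $M\le1$. On this event $|Y(0)-F(q_0)|=O(k_0^{-1/4})$. For large $k_0$, (A11) holds from $t=0$ for as long as the path stays in the neighbourhood in (ii). The inequality for $e$ then gives $e(t)=O(k_0^{-1/4}e^{-\lambda t})$, so the path never leaves that neighbourhood. All the estimates of this step acquire the factor $k_0^{-1/4}$, uniformly in $q_0$. In particular, $\operatorname{dist}(q,q_0)=O(k_0^{-1/4})$. ∎
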